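\documentclass{article}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cor}{cor}

\title{Is Coloring Easier to Refute than Clique in Sublinear Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much of $G(n,1/2)$ a polynomial-time algorithm must read to refute $q$-colorability, if it is randomized and may err with small probability on each $q$-colorable input. For $n^{\Omega(1)} \le q \le n^{1/2-\Omega(1)}$, the answer is $q^{5/2 \pm o(1)}$ edge queries. The upper bound is unconditional and non-adaptive. The lower bound allows adaptive queries and assumes the Planted Clique Hypothesis, at every constant edge density and against circuits.

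Under the same assumption, refuting a single independent set or clique of size $n/q$ takes $q^{3-o(1)}$ queries, while our algorithm for coloring runs in total time $\Ot(q^{2.69})$. In this sense coloring is polynomially easier than clique. More generally, the query complexity of refuting $t$ independent sets of average size $n/q$ is $q^{3 \pm o(1)}/\sqrt{t}$, for all $1 \le t \le q$.

We also count the vertices that must be inspected. When $q^3 = o(n)$, the answer for coloring is $q^{3/2 \pm o(1)}$, with the lower bound under the same assumption. This explains the exponent $2/3$ attained by the quiet planting of Kothari, Vempala, Wein and Xu: no planting based on i.i.d.\ vertex labels can improve on it.
\end{abstract}

\section{Introduction}

A $q$-colorable graph on $n$ vertices has an independent set of size $n/q$, so refuting $q$-colorability is no harder than refuting one such set. It might be much easier, since a coloring supplies $q$ independent sets. Kothari, Vempala, Wein and Xu~\cite{KVWX23} asked whether the additional sets help. For recovery they gave evidence that they do not. For refutation in $G(n,1/2)$ they proved low-degree hardness when $q \gg n^{2/3}$, and conjectured that the true threshold is $q \approx \sqrt n$, as for a single set.

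Those results concern which values of $q$ are tractable. We look inside the tractable range $q \ll \sqrt n$, where an algorithm can afford to ignore most of the graph, and compare the costs of the two problems. For one planted clique of size $n/q$, the best known polynomial-time test reads $\Ot(q^3)$ entries of the adjacency matrix~\cite{MAC20}. The exponent $3$ is optimal for non-adaptive low-degree tests~\cite{MVW24}.

\paragraph{The motivating problem: refutation with few queries.}
We want a randomized algorithm that queries a few pairs of vertices, usually says NO on $G(n,1/2)$, and usually says MAYBE on \emph{every} $q$-colorable graph. The worst-case requirement matters. The standard planted coloring lowers the edge density by about $1/(2q)$, which $O(q^2)$ queries will notice. A quiet planting can correct the density, the degrees and the triangle count. The question is which trace of a coloring cannot be removed, and what it costs to observe that trace.

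\paragraph{Proof strategy: collisions and layers.}
Two vertices of the same color have correlated neighborhoods. In every graph this correlation is at least of order $1/q$ on average, and a correlation of that size can be measured with about $q^2$ queries. If there is only one large independent set, we must examine about $q$ vertices before two of them lie in it. If there are $q$ sets, the birthday paradox reduces this to $\sqrt q$. This accounts for the exponents $3$ and $5/2$.

Most of our work goes into showing that nothing does better. We build a $q$-colorable graph from $\Theta(q)$ independent \emph{layers}, each covering roughly a $1/q$ fraction of the vertices, and remove the layers one at a time. For this to succeed, a single layer must be detectable with advantage only $o(1/q)$, even by an adaptive algorithm. We obtain such a bound from the Planted Clique Hypothesis, using a method of Nagda and Raghavendra~\cite{NR25} that replaces the planted distribution by its low-degree likelihood ratio.

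\paragraph{Summary of results.}
Let $n^{\Omega(1)} \le q \le n^{1/2-\Omega(1)}$. The table gives the cost of efficient refutation, up to factors $q^{o(1)}$. The upper bounds are unconditional, and the lower bounds assume Conjecture~\ref{conj:pc}.
\begin{center}
\begin{tabular}{l|c|c}
 & independent set of size $n/q$ & $q$-coloring \\ \hline
edge queries & $q^3$ & $q^{5/2}$ \\
vertices inspected & $q^2$ & $q^{3/2}$ \ (if $q^3 = o(n)$)
\end{tabular}
\end{center}
\begin{itemize}
\item The two columns are the ends of one family. Having $t$ independent sets in place of one saves a factor $\sqrt t$ in queries, and no more.
\item The savings in the two rows cannot be combined. An efficient algorithm that refutes $q$-colorability while touching at most $q^{2-\Omega(1)}$ vertices needs $q^{3-o(1)}$ queries.
\item With unlimited time, $\Ot(q^2)$ queries suffice for both problems. So coloring keeps a statistical--computational gap, but a smaller one.
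\end{itemize}

\section{Results}

Graphs are vectors $Y \in \{\pm 1\}^{\binom{[n]}{2}}$, with $+1$ marking an edge, and a query reveals one coordinate. For a set $\beta$ of pairs, $V(\beta)$ is its set of endpoints and $Y^\beta = \prod_{e \in \beta} Y_e$. Limits are taken as $n \to \infty$, ``w.h.p.'' means with probability $1-o(1)$, and $\Ot$ hides powers of $\log n$.

\subsection{Models}

\begin{definition}
For integers $1 \le t \le q$, let $\R_{q,t}$ be the set of graphs on $[n]$ in which some $t$ independent sets together cover at least $tn/q$ vertices.
\end{definition}

Thus $\R_{q,q}$ is $q$-colorability, and $\R_{q,1}$ is the existence of an independent set of size $n/q$. Complementing the graph turns the latter into a statement about cliques.

\begin{definition}[Randomized refutation]
A randomized algorithm \emph{refutes} $\R$ if (1) on each graph in $\R$ it outputs MAYBE with probability at least $2/3$, and (2) on $G(n,1/2)$ it outputs NO with probability at least $2/3$.
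\end{definition}

Refutation with two-sided error is a standard notion; see for example~\cite{DLS14}. It is weaker than the notion in~\cite{KVWX23}, which allows no error in (1). In our lower bounds, an \emph{efficient} algorithm is any family of randomized query circuits of size $n^{O(1)}$. Its \emph{advantage} between two distributions is the absolute difference of its acceptance probabilities.

\begin{conjecture}[Planted Clique Hypothesis]\label{conj:pc}
Fix $\gamma \in (0,1/2]$, and let $k \le N^{1/2-\Omega(1)}$. Every family of polynomial-size randomized circuits has advantage $o(1)$ between $G(N,\gamma)$ and $G(N,\gamma)$ with a clique added on $k$ uniformly random vertices.
\end{conjecture}

This is the constant-density form of the hypothesis used in~\cite{HWX15,BBH18}, read non-uniformly. It is formally stronger than the form in~\cite{KVWX23}, which concerns strong distinguishing at density $1/2$. Our reduction uses small constant values of $\gamma$.

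\subsection{Edge queries}

\begin{restatable}[Upper bound]{theorem}{queryupper}\label{thm:qu}
Let $1 \le t \le q \le \frac{1}{72}\sqrt{n/\log n}$. A non-adaptive algorithm refutes $\R_{q,t}$, with both error probabilities $o(1)$, using $\Ot(q^3/\sqrt t)$ queries that touch $\Ot(q^2)$ vertices. It runs in time $\Ot(q^2 (q/\sqrt t)^{1.38})$. For $q$-colorability, this is $\Ot(q^{5/2})$ queries and time $\Ot(q^{2.69})$.
\end{restatable}

\begin{restatable}[Lower bound]{theorem}{querylower}\label{thm:ql}
Assume Conjecture~\ref{conj:pc}, fix $\epsilon > 0$, and let $n^\epsilon \le q \le \sqrt n$ and $1 \le t \le q$. There is an efficiently samplable distribution $\PP$, whose samples lie in $\R_{q,t}$ w.h.p., such that every efficient algorithm making at most $q^{3-\epsilon}/\sqrt t$ adaptive queries has advantage $o(1)$ between $\PP$ and $G(n,1/2)$. In particular, no such algorithm refutes $\R_{q,t}$.
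\end{restatable}

The restriction to efficient algorithms is needed. Given unlimited time, one can sample $O(q \log n)$ vertices and search among them for an independent set of size $3\log_2 n$, as in~\cite{RS20}.

The distribution $\PP$ is built as follows. Let $U$ be the $9 \times 9$ matrix with $-1$ on the diagonal and $1/2$ elsewhere. Its eigenvalues are $3$, once, and $-3/2$, eight times, so $\Tr(U^3) = 0$.

\begin{definition}[Layered planting]\label{def:layer}
A \emph{layer} with parameters $m$ and $p$ is sampled in three independent steps.
\begin{itemize}
\item Form $C \subseteq [m]$ by including each element independently with probability $p$.
\item Choose a uniformly random map $h : [n] \to [m]$. The \emph{support} of the layer is $K = h^{-1}(C)$.
\item Give each vertex $v$ an independent uniform label $(\sigma_v, j_v) \in \{\pm 1\} \times [9]$. Given the labels, draw independent signs $\xi_{uv}$ with mean $U(j_u,j_v)$, and set $\chi_{uv} = \sigma_u \sigma_v \xi_{uv}$.
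\end{itemize}
To \emph{apply} the layer to a graph, overwrite $Y_{uv}$ by $\chi_{uv}$ for all distinct $u,v \in K$. We obtain $\PP$ from $G(n,1/2)$ by applying $T = \max\{1, \lfloor t/18 \rfloor\}$ independent layers in turn.
\end{definition}

Vertices of $K$ with the same label form an independent set, so each layer contributes $18$ colors. The signs $\sigma_v$ cancel the signed count of every subgraph with a vertex of odd degree, and the choice of $U$ cancels triangles. Cancelling small subgraph counts in this way is the idea behind the planting of~\cite{KVWX23}. We use a different construction because we need pieces that can be removed one at a time.

\paragraph{Comparison with earlier work.}
For a single planted clique, the statistical query complexity is about $q^2$~\cite{RS20}; see~\cite{HMP21,Hul26} for other planted subgraphs. The exponent $3$ at $t=1$ is that of~\cite{MAC20,MVW24}, where the lower bounds cover structured non-adaptive queries under a planted clique assumption, and general non-adaptive queries in the low-degree model. We include this endpoint so that both sides of our comparison rest on one assumption. Our main contributions are the exponent $5/2$ and the dependence on $t$, which to our knowledge are new in both directions.

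Colorability testers for dense graphs~\cite{GGR98,AK02,BS23} must reject every graph that is far from colorable. They do so by coloring a sample, with no polynomial bound on the time as $q$ grows. The sublinear algorithms of~\cite{MPRST26,WK26} find colorings in random or planted models, which is a different task from ours. We make no claim about recovery.

\subsection{Vertex samples}

\begin{restatable}[Upper bound]{theorem}{vertexupper}\label{thm:vu}
Let $1 \le t \le q$, and suppose that $q^4/t = o(n)$ and $s = \omega(q^2/\sqrt t)$. Counting signed $4$-cycles among $2s$ uniformly random vertices refutes $\R_{q,t}$, with both error probabilities $o(1)$.
\end{restatable}

\begin{restatable}[Lower bound]{theorem}{vertexlower}\label{thm:vl}
Under the assumptions of Theorem~\ref{thm:ql}, no efficient algorithm refutes $\R_{q,t}$ using at most $q^{4-\epsilon}/t$ adaptive queries that touch at most $q^{2-\epsilon}$ vertices. In particular, no efficient algorithm refutes $\R_{q,t}$ while touching at most $q^{2-\epsilon}/\sqrt t$ vertices.
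\end{restatable}

\paragraph{The exponent $2/3$.}
In the planting of~\cite{KVWX23}, vertices receive i.i.d.\ labels, and edges are independent with probabilities determined by the labels. The authors note that signed $4$-cycles detect their planting on $s$ vertices when $q \ll s^{2/3}$. Theorem~\ref{thm:vu} shows that this holds for every model of this kind that always produces $q$-colorable graphs. Indeed, a $2s$-vertex sample from such a model has the law of a random induced subgraph of an $s^3$-vertex sample, to which the theorem applies with $t = q = o(s^{2/3})$. So while $2/3$ is not expected to be the threshold for refutation with the whole graph in view, it is the threshold for refutation from a small sample.

We leave open the number of vertices needed for coloring when $q^2 \ll n \ll q^3$. There our bounds place it between $q^{3/2}$ and $q^2$.

\section{Refuting with Few Queries}

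\subsection{Upper Bound}

Let $A$ be the $\pm 1$ adjacency matrix with zero diagonal, and let $k = \lfloor n/(2q) \rfloor$. For large $n$ we have $k - 1 \ge n/(3q)$. Every graph in $\R_{q,t}$ has $t$ disjoint independent sets $S_1,\ldots,S_t$ of size exactly $k$. To see this, make the covering sets disjoint and cut them into blocks of size $k$. Fewer than $tk$ of the at least $2tk$ covered vertices are left over.

\queryupper*

\begin{proof}
Write $\cor(u,v) = (A^2)_{uv}/n$. Set $a = \lceil 60q/\sqrt t \rceil$, and $\rho_j = 2^j/(6q)$ for $0 \le j \le \lceil \log_2 (6q) \rceil$. For each $j$ the algorithm performs $\lceil 2^j (j+1)^2 \log n \rceil$ trials. A trial draws $a$ rows and $b_j = \lceil 200 \rho_j^{-2} \log n \rceil$ columns of $A$, independently and uniformly, and reads the resulting submatrix. For each two rows that belong to distinct vertices, it estimates their correlation by averaging over the sampled columns. The output is MAYBE if some estimate at some scale $j$ exceeds $\rho_j/2$, and NO otherwise.

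By Hoeffding's inequality and a union bound, w.h.p.\ every estimate at scale $j$ is within $\rho_j/4$ of the truth, for all $j$. In $G(n,1/2)$, w.h.p.\ all distinct $u,v$ satisfy $|\cor(u,v)| \le 3\sqrt{\log n/n} \le \rho_0/4$. The output is then NO.

Now fix a graph in $\R_{q,t}$. For each block $S = S_i$,
\[ \sum_{u,v \in S} (A^2)_{uv} = \|A \One_S\|^2 \ge k(k-1)^2, \]
and the diagonal terms contribute $k(n-1)$. So the average of $\cor(u,v)$ over distinct $u,v \in S$ is at least
\[ \frac1n \left( k-1-\frac{n-1}{k-1} \right) \ge \frac{1}{3q} = 2\rho_0. \]
This average could come from a few highly correlated pairs, which is why we use several scales. Among the pairs of distinct vertices that share a block, let $f_j$ be the fraction with correlation at least $\rho_j$. Every $x \le 1$ satisfies $x \le \rho_0 + \sum_j \rho_j \One\{x \ge \rho_j\}$. Hence $\sum_j 2^j f_j \ge 1$, and some $j$ has $f_j \ge 2^{-j-1}(j+1)^{-2}$.

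Consider one trial at this scale, and let $Z$ count the pairs of sampled rows that fall in a common block. With $\mu = k/n$ and $x = a\mu\sqrt t \ge 20$, we have
\[ \E Z = \binom a2 t\mu^2 \ge 0.49x^2, \qquad \Var Z \le \E Z + a^3 t \mu^3 \le \E Z + x^3. \]
Chebyshev's inequality gives $\Pr(Z > 0) \ge 1/2$. Given $Z>0$, the first such pair consists of two independent uniform vertices of a uniform block, and they are distinct with probability at least $1/2$. So the trial contains a pair of correlation at least $\rho_j$ with probability at least $f_j/4$. All trials at this scale miss with probability at most $n^{-1/8}$, so the output is MAYBE w.h.p.

Since $b_j = \Ot(q^2/4^j)$, the trials make $\Ot(aq^2)$ queries and touch $\Ot(aq + q^2) = \Ot(q^2)$ vertices. The estimates of one trial are given by one matrix product, which takes time $\Ot((1+b_j/a)a^{2.38})$ by~\cite{CW90}. The total time is $\Ot(q^2 a^{1.38})$.
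\end{proof}

\subsection{Lower Bound}

We turn to the matching hardness result.

\querylower*

\subsubsection{Proof overview}

We may assume $\epsilon < 1/2$. Fix
\[ p = \frac{\log^2 n}{q}, \qquad \Delta = \lceil q^{2-\epsilon/2} \rceil, \qquad m = \lceil q^{2-\epsilon/4} \rceil, \qquad \delta = \frac{\epsilon}{20}, \]
and let $\PP$ be as in Definition~\ref{def:layer}. Appendix~\ref{app:color} shows that its samples lie in $\R_{q,t}$ w.h.p. For large $n$,
\begin{equation}\label{eq:params}
n^\epsilon \le m \le n, \qquad m^{-1} \le p \le m^{-1/2-\delta}, \qquad \Delta/m \le m^{-\delta}, \qquad \Delta p^2 \le n^{-\Omega(1)}.
\end{equation}

We first study $G(n,1/2)$ with a single layer applied. Write $\E_1$ for expectation in this model, $K$ for the support of the layer, and $\E_0$ and $\Pr_0$ for expectation and probability under $G(n,1/2)$. We assume that algorithms never repeat a query and respect their query limits whatever answers they receive. Call a vertex \emph{capped} if it never appears in more than $\Delta$ queries.

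\begin{proposition}\label{prop:core}
Assume Conjecture~\ref{conj:pc}. Let $\phi \in \{0,1\}$ be the output of an efficient algorithm that makes at most $B \le \Delta^2$ queries, and let $u \ne w$ be vertices.
\begin{itemize}
\item[(i)] If all vertices are capped, then $|\E_1 \phi - \E_0 \phi| \le \Ot(Bp^4) + n^{-4}$.
\item[(ii)] If all vertices other than $u$ are capped, then
\[ \big|\E_1[\phi \One\{u \in K\}] - p\,\E_0\phi\big| \le \Ot(p^3\sqrt B)\, \E_0 \phi + n^{-4}. \]
\item[(iii)] If all vertices other than $u$ are capped, then $\E_1[\phi \One\{u,w \in K\}] \le 3p^2\, \E_0\phi + n^{-4}$.
\end{itemize}
The bounds hold for large $n$, uniformly over $u$, $w$ and all algorithms within a given polynomial size bound.
\end{proposition}

The proof is in Section~\ref{sec:core}. It hashes the $n$ vertices into a planted clique instance on $m$ points, which is small enough to be hard. Parts (ii) and (iii) say that one vertex of the layer may be queried without limit at little cost, and that the algorithm cannot find a second one much more often than by chance.

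\subsubsection{Removing the cap}

The lower bound of~\cite{MVW24} conditions on no heavily queried vertex being planted. We cannot do this, since in a coloring every vertex is planted. Instead we show that a given layer matters mainly when \emph{two} of its vertices are heavily queried.

\begin{lemma}\label{lem:uncap}
Assume Conjecture~\ref{conj:pc}. Let $\phi \in \{0,1\}$ be the output of an efficient algorithm making at most $B \le \Delta^2$ queries, and let $a = 2B/\Delta$. Then
\[ |\E_1\phi - \E_0\phi| \le \Ot\big(Bp^4 + ap^3\sqrt B + a^2p^2\big) + O(n^{-2}). \]
\end{lemma}

\begin{proof}
Let $Z \sim G(n,1/2)$ be the graph before the layer is applied, and $Y$ the graph afterwards. In any run, call a vertex \emph{heavy} once it has appeared in $\Delta$ queries. At most $a$ vertices become heavy. We compare the true run with the following runs, all using the same coins.
\begin{itemize}
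\item In run $*$, a query that contains an already heavy vertex is answered from $Z$. Other queries are answered from $Y$.
\item Run $u$, for $u \in [n]$, is the same, except that the heaviness of $u$ is disregarded when answering.
\end{itemize}
Let $\phi_*, \phi_u$ be the outputs, and $H_*, H_u$ the final sets of heavy vertices. An answer from $Z$ can be replaced by a fresh coin without changing the joint law of the run and $K$. So run $*$ is an algorithm querying $Y$ with all vertices capped, and run $u$ is one with all vertices other than $u$ capped. With no layer, all these runs have the law of the true run. Let $H$ be the heavy set of the true run.

Runs $*$ and $u$ agree until $u$ becomes heavy, and they agree throughout if $u \notin K$. Therefore
\begin{equation}\label{eq:diff}
\phi_u - \phi_* = \One\{u \in K\}\big(\phi_u \One\{u \in H_u\} - \phi_* \One\{u \in H_*\}\big).
\end{equation}
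The two terms in parentheses have the same mean under $\E_0$, and this mean is at most $\Pr_0(u \in H)$. Applying Proposition~\ref{prop:core}(ii) to each and summing over $u$ gives
\[ \sum_u |\E_1[\phi_u - \phi_*]| \le \Ot(ap^3\sqrt B) + 2n^{-3}. \]

It remains to control $D = \phi - \phi_* - \sum_u (\phi_u - \phi_*)$. Let $S = H_* \cap K$. By~\eqref{eq:diff}, only $u \in S$ contribute to the sum.
\begin{itemize}
\item If $S = \emptyset$, every answer in run $*$ agrees with $Y$, so $D = 0$.
\item If $S = \{u\}$, then $D = \phi - \phi_u$ and $u \in H_u$. Every answer in run $u$ agrees with $Y$ unless $H_u \cap K$ has a second element.
\item If $|S| \ge 2$, then $|D| \le 1 + |S| \le 2|S|(|S|-1)$.
\end{itemize}
In all cases, summing over ordered pairs,
\[ |D| \le 2\sum_{u \ne w} \One\{u,w \in K\}\big(\One\{u,w \in H_*\} + \One\{u,w \in H_u\}\big). \]
Proposition~\ref{prop:core}(iii) now gives
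\[ \E_1|D| \le 12p^2 \sum_{u \ne w} \Pr\nolimits_0(u,w \in H) + 4n^{-2} \le 12a^2p^2 + 4n^{-2}. \]
Finally, Proposition~\ref{prop:core}(i) bounds $|\E_1\phi_* - \E_0\phi_*|$, and $\E_0\phi_* = \E_0\phi$.
\end{proof}

\subsubsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:ql}]
Let $\PP_i$ be the law obtained by applying only layers $i+1,\ldots,T$. Thus $\PP_0 = \PP$ and $\PP_T = G(n,1/2)$. Given access to a graph, we can sample layers $i+1,\ldots,T$ ourselves and answer each query from the last of them whose support contains the pair. If there is none, we forward the query. This turns a test between $\PP_{i-1}$ and $\PP_i$ into an efficient test for a single layer, using a subset of the same queries.

The advantage between $\PP$ and $G(n,1/2)$ is therefore at most $T \le t$ times the bound of Lemma~\ref{lem:uncap}. With $B = q^{3-\epsilon}/\sqrt t$ we have $B \le \Delta^2$ and $a \le 2q^{1-\epsilon/2}/\sqrt t$, so
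\[ tBp^4 = \Ot(\sqrt t/q), \qquad t\,ap^3\sqrt B = \Ot(t^{1/4}/\sqrt q), \qquad t\,a^2p^2 = \Ot(q^{-\epsilon}). \]
All three are $o(1)$, as is $tn^{-2}$. An algorithm refuting $\R_{q,t}$ would have advantage at least $1/3 - o(1)$.
\end{proof}

\subsubsection{Three tools}

The first tool is the only place where Conjecture~\ref{conj:pc} is used. An \emph{$r$-fold instance} on $[m]$ assigns a sign $X_{e,i}$ to each \emph{slot} $(e,i)$, where $e \subseteq [m]$ has size $1$ or $2$ and $i \in [r]$. Under $\nu_0$ the signs are independent and uniform. Under $\nu_p$ we also draw $C \subseteq [m]$, including each element independently with probability $p$, and set $X_{e,i} = 1$ whenever $e \subseteq C$. For a set $\alpha$ of slots, let $V(\alpha)$ be the union of their sets $e$. Then $\E_{\nu_p} X^\alpha = p^{|V(\alpha)|}$. Define
\[ L_d(X) = \sum_{|V(\alpha)| \le d} p^{|V(\alpha)|} X^\alpha. \]
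For fixed $r$ and $d$, this sum has $O(m^d)$ terms.

\begin{lemma}\label{lem:transfer}
Assume Conjecture~\ref{conj:pc}, and fix $\delta \in (0,1/2)$, $c>0$ and an integer $d > (2c+2)/\delta$. For every fixed $r$ and every polynomial size bound, the following holds for large $m$. If $p \le m^{-1/2-\delta}$, and $g(X) \in [-1,1]$ is the expected output of a randomized circuit within the size bound with outputs in $\{-1,0,1\}$, then
\[ \big|\E_{\nu_p}[g] - \E_{\nu_0}[g L_d]\big| \le m^{-c}. \]
\end{lemma}

The lemma is a variant of the main theorem of~\cite{NR25}, and the idea of its proof is theirs, building on~\cite{HS24}. We need repeated slots, singleton slots, and a value of $d$ that does not depend on $r$, so we prove it in Appendix~\ref{app:transfer}.

\begin{lemma}\label{lem:count}
Let $M$ be a graph with at most $B \le \Delta^2$ edges and maximum degree at most $\Delta$, and fix $v \ge 2$. The number of $\beta \subseteq M$ with $|V(\beta)| = v$ is $O(B\Delta^{v-2})$, which is $O(\Delta^v)$. Of these, $O(B^2\Delta^{v-4})$ contain two disjoint edges, and $O(\Delta^{v-1})$ contain a given vertex $w$.
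\end{lemma}

\begin{proof}
Take a maximal matching in $\beta$, with $\mu$ edges. Every other vertex of $\beta$ is adjacent to a matched vertex, so there are $O(B^\mu \Delta^{v-2\mu})$ choices for $\beta$. In the second case we can take $\mu \ge 2$. In the third we can take a matching that covers $w$, which replaces one factor $B$ by $\Delta$. The claims follow from $B \le \Delta^2$.
\end{proof}

The last tool says that adaptivity cannot prevent square-root cancellation. It is in the spirit of Fourier growth bounds for decision trees~\cite{Tal20}.

\begin{lemma}\label{lem:mart}
Fix $\ell \ge 1$. Let $\mathcal F$ be a family of $\ell$-element sets of pairs, with coefficients $|b_\beta| \le 1$. Let $M$ be the set of pairs queried by an arbitrary adaptive algorithm on $Y \sim G(n,1/2)$. With probability $1 - n^{-\omega(1)}$, uniformly in these choices,
\[ \Big|\sum_{\beta \in \mathcal F,\ \beta \subseteq M} b_\beta Y^\beta\Big| \le (\log n)^\ell\, \big|\{\beta \in \mathcal F : \beta \subseteq M\}\big|^{1/2}. \]
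\end{lemma}

\begin{proof}
Let $e_i$ be the $i$th query and $M_i = \{e_1,\ldots,e_i\}$. For a set $\gamma$ of at most $\ell$ pairs, let $S_\gamma(i)$ be the sum of $b_\beta Y^{\beta \setminus \gamma}$ over $\beta \in \mathcal F$ with $\gamma \subseteq \beta$ and $\beta \setminus \gamma \subseteq M_i$. Let $N_\gamma(i)$ be the number of terms. If $|\gamma| < \ell$, both start at zero. They do not change at step $i$ if $e_i \in \gamma$, and otherwise
\[ S_\gamma(i) - S_\gamma(i-1) = Y_{e_i}\, S_{\gamma \cup \{e_i\}}(i-1), \qquad N_\gamma(i) - N_\gamma(i-1) = N_{\gamma \cup \{e_i\}}(i-1). \]
So each increment of $S_\gamma$ is a fresh uniform sign times a predictable quantity. Let $W_\gamma(i)$ be the sum of the squares of the first $i$ increments. Then $\exp(\theta S_\gamma - \theta^2 W_\gamma/2)$ is a supermartingale for every real $\theta$. Hence for each $W > 0$,
\[ \Pr\big(\exists i : |S_\gamma(i)| > \sqrt W \log n \text{ and } W_\gamma(i) \le W\big) \le 2e^{-(\log n)^2/2}. \]
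Exclude these events for all $\gamma$ with $|\gamma| < \ell$ and all $W = (\log n)^{2(\ell-|\gamma|-1)} z$ with integer $1 \le z \le n^{2\ell}$. There are only polynomially many of them.

We claim that now $|S_\gamma(i)| \le (\log n)^{\ell-|\gamma|} N_\gamma(i)^{1/2}$ for all $\gamma$ and $i$. This is clear when $|\gamma| = \ell$ or $N_\gamma(i) = 0$. If it holds for all sets of size $|\gamma|+1$, the two recurrences give $W_\gamma(i) \le (\log n)^{2(\ell-|\gamma|-1)} N_\gamma(i)$, and the claim for $\gamma$ follows. Take $\gamma = \emptyset$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:core}}\label{sec:core}

Let $I$ be $\emptyset$, $\{u\}$ or $\{u,w\}$ in the three respective cases. Our goal is to estimate $\E_1[\phi \One\{I \subseteq K\}]$. Set $c = 5/\epsilon$, so that $m^{-c} \le n^{-5}$, and take $d$ as in Lemma~\ref{lem:transfer}. Then fix an integer $r$ with $\delta\sqrt r \ge 2(c+d)+3$. Implied constants, including exponents of $\log n$, may depend on these choices.

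\paragraph{The simulation.}
Given an $(r+2)$-fold instance $X$ on $[m]$, sample $h$ and $\chi$ as in Definition~\ref{def:layer}, and run the algorithm with the following answers.
\begin{itemize}
\item If $I \ne \emptyset$, answer each query $\{u,v\}$ by $\chi_{uv}$. All other queries are called \emph{ordinary}.
\item Suppose $e$ is the $i$th ordinary query with image $h(e)$. If $i \le r$, answer $\chi_e X_{h(e),i}$, and call $e$ \emph{served}. If $i>r$, answer with a fresh uniform sign, and say that an \emph{overflow} has occurred.
\end{itemize}
Output $\phi\tau$, where in the three cases the \emph{tag} $\tau$ is
\[ 1, \qquad X_{\{h(u)\},r+1}, \qquad X_{\{h(u)\},r+1}\,X_{\{h(w)\},r+2}. \]
Let $g(X)$ be the expected output. The simulation has size polynomial in $m$, by~\eqref{eq:params}. Let $M$ be the set of ordinary queries. It has at most $B$ edges and maximum degree at most $\Delta$.

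\paragraph{Planted instances.}
Let $X \sim \nu_p$ have hidden set $C$, and put $K = h^{-1}(C)$. Suppose for now that there were unlimited copies of each slot, separate from the tag slots, so that no overflow could occur. Condition on $C$ and $h$. The tag is then independent of the run and has mean $\One\{I \subseteq K\}$. Ordinary queries inside $K$ are answered by $\chi$, and the remaining ordinary queries by independent uniform signs.

If $I \neq \emptyset$ and $u \in K$, the answers at $u$ also have the correct law. For $v \in K$, the answer $\chi_{uv}$ is the one prescribed by the layer. For $v \notin K$, it contains the factor $\sigma_v$, of which all other answers are independent, so it acts as an independent uniform sign. This is why $u$ needs no cap.

The unlimited simulation therefore has expected output $\E_1[\phi\One\{I \subseteq K\}]$. It agrees with the actual simulation unless there is an overflow, so
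\begin{equation}\label{eq:planted}
\big|\E_{\nu_p} g - \E_1[\phi \One\{I \subseteq K\}]\big| \le 2\Pr\nolimits_{\nu_p}(\text{overflow}).
\end{equation}

\paragraph{Null instances.}
Let $X \sim \nu_0$, and write $Y_e$ for the answers. Define the \emph{view} to consist of the algorithm's coins, the ordinary answers and, if $I \ne \emptyset$, the whole row $(\chi_{uv})_{v \ne u}$. The row is uniform. Each ordinary answer is uniform given $h$, $\chi$ and the past. Consequently the run has the same law as on $G(n,1/2)$. Moreover, given the view, $h$ is uniform and independent of $\chi$, and $\chi$ has its conditional law given the row.

For a set $S$ of bounded size and fixed $j$, we have $\Pr(|h(S)| \le j) = O(m^{j-|S|})$. An overflow requires $r+1$ edges of $M$ with a common image. These edges span at least $\sqrt r$ vertices, which $h$ maps to at most two points. By Lemma~\ref{lem:count} and~\eqref{eq:params},
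\begin{equation}\label{eq:overflow}
\Pr\nolimits_{\nu_0}(\text{overflow}) = O\big(m^2 (\Delta/m)^{\sqrt r}\big) = o(m^{-2(c+d)}).
\end{equation}
Overflow is an event that the simulation can observe. Applying Lemma~\ref{lem:transfer} to its indicator, and using $|L_d| = O(m^d)$, we get $\Pr_{\nu_p}(\text{overflow}) \le 2m^{-c}$. Together with~\eqref{eq:planted} and Lemma~\ref{lem:transfer} applied to $g$, this gives
\begin{equation}\label{eq:reduced}
\E_1[\phi\One\{I \subseteq K\}] = \E_{\nu_0}[\phi\,\tau L_d(X)] + O(m^{-c}).
\end{equation}

\paragraph{Expanding the likelihood ratio.}
Average the right side of~\eqref{eq:reduced} over all slots not read by served queries. A monomial $X^\alpha$ of $L_d$ survives only if $\alpha$ consists of the slots in the tag together with the slots of some set $\beta$ of served queries. In that case $\tau X^\alpha = \chi^\beta Y^\beta$ and $V(\alpha) = h(V(\beta) \cup I)$. For a vertex set $S$, write $z(S) = p^{|h(S)|}\One\{|h(S)| \le d\}$. Then
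\begin{equation}\label{eq:served}
\E_{\nu_0}[\phi\,\tau L_d] = \E_{\nu_0}\Big[\phi \sum_{\beta \text{ served}} z(V(\beta) \cup I)\, \chi^\beta Y^\beta\Big].
\end{equation}
Every nonzero term has $|\beta| \le R$, where $R = rd^2$.

We replace the range of summation by all $\beta \subseteq M$ with $|\beta| \le R$. This changes nothing if there is no overflow. Otherwise it changes the sum by at most the number $J$ of such $\beta$ with $|h(V(\beta))| \le d$. The union of two sets counted by $J$ has at most $2R$ edges and an image of size at most $2d$, and each union arises from $O(1)$ pairs. Lemma~\ref{lem:count} therefore gives
\[ \E J^2 = O\Big(\sum_{v=0}^{4R} \Delta^v m^{2d-v}\Big) = O(m^{2d}). \]
By Cauchy--Schwarz and~\eqref{eq:overflow}, the replacement changes~\eqref{eq:served} by $o(m^{-c})$.

We can now average over $h$ and $\chi$ given the view. Let $\kappa_v = \E\, z(S)$ for $|S| = v$. Let $b_\beta \in [-1,1]$ be the mean of $\chi^\beta$, conditioned on the row if $I \ne \emptyset$. We obtain
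\begin{equation}\label{eq:Lambda}
\E_1[\phi\One\{I \subseteq K\}] = \E_0[\phi\Lambda] + O(n^{-5}), \qquad \Lambda = \sum_{\beta \subseteq M,\ |\beta| \le R} \kappa_{|V(\beta) \cup I|}\, b_\beta Y^\beta.
\end{equation}
Revealing $h$ one vertex at a time shows that $\kappa_v \le \prod_{i=0}^{v-1} (p + i/m) \le v!\,p^v$. The term $\beta = \emptyset$ of $\Lambda$ equals $\kappa_0 = 1$, $\kappa_1 = p$ or $\kappa_2 \le 2p^2$ in the three cases.

\paragraph{Bounding the remaining terms.}
If $I \neq \emptyset$, condition on the row. The coefficients $b_\beta$ are now fixed. Group the nonempty $\beta$ with $b_\beta \ne 0$ by $|\beta|$, by $v = |V(\beta)|$ and, in case (iii), by whether $w \in V(\beta)$. There are $O(1)$ groups. Apply Lemmas~\ref{lem:mart} and~\ref{lem:count} to each, and recall that $p\sqrt\Delta \le n^{-\Omega(1)}$. With probability $1-n^{-\omega(1)}$ the following bounds hold.
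\begin{itemize}
\item[(i)] If $\beta$ has a vertex of odd degree, averaging over its sign $\sigma$ gives $b_\beta = 0$. If $\beta$ is a triangle, $b_\beta = \Tr(U^3)/9^3 = 0$. A graph without two disjoint edges is a star or a triangle, so every remaining $\beta$ has two disjoint edges and $v \ge 4$. Each group contributes $\Ot(p^v B \Delta^{(v-4)/2}) = \Ot(Bp^4)$.
\item[(ii)] Since $u \notin V(\beta)$, each group contributes $\Ot(p^{v+1}\sqrt B\, \Delta^{(v-2)/2}) = \Ot(p^3\sqrt B)$.
\item[(iii)] A group avoiding $w$ contributes $\Ot(p^4\sqrt B) = o(p^2)$, because $\sqrt B \le \Delta$. A group containing $w$ contributes $\Ot(p^{v+1}\Delta^{(v-1)/2}) = o(p^2)$.
\end{itemize}
On the exceptional event we use $|\Lambda| \le n^{O(1)}$. Substituting into~\eqref{eq:Lambda} and using $\phi \ge 0$ proves all three parts. \qed

\section{Refuting from Few Vertices}

\subsection{Upper Bound}

The point of the next proof is that the variance of the signed $4$-cycle count is controlled by its mean in every graph.

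\vertexupper*

\begin{proof}
Let $\theta = \Tr(A^4)/n^4$ and $\theta_0 = t/(3q)^4$. For a graph in $\R_{q,t}$, the blocks $S_i$ from Section~3.1 give orthonormal vectors $y_i = \One_{S_i}/\sqrt k$ with $y_i^\top A y_i = -(k-1)$. By Jensen's inequality,
\[ \Tr(A^4) \ge \sum_i y_i^\top A^4 y_i \ge t(k-1)^4, \]
so $\theta \ge \theta_0$. In $G(n,1/2)$ we have $\E\theta \le 2/n = o(\theta_0)$, so $\theta = o(\theta_0)$ w.h.p.

Draw independent uniform vertices $u_1,\ldots,u_s,v_1,\ldots,v_s$. Let $\hat\theta$ be the average of $A_{u_iv_j}A_{u_iv_{j'}}A_{u_{i'}v_j}A_{u_{i'}v_{j'}}$ over $i \ne i'$ and $j \ne j'$. For any fixed graph, $\E\hat\theta = \theta$. Output MAYBE if $\hat\theta \ge \theta_0/2$, and NO otherwise.

The fraction of pairs of terms that share $\ell$ sample indices is $O(s^{-\ell})$. The covariance of such a pair is at most the second moment of the conditional mean of a term, given the shared vertices. Put $P_\ell = A^\ell/n^{\ell-1}$.
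\begin{itemize}
\item For one shared vertex $u$, the conditional mean is $P_4(u,u)$. It is nonnegative, has mean $\theta$, and is at most $\|A\|^2/n^2 \le \sqrt\theta$. Its second moment is at most $\theta^{3/2}$.
\item For two shared vertices $u,u'$ on the same side, with or without a third shared vertex, it is at most $|P_2(u,u')|$ in absolute value. Its second moment is at most $\theta$.
\item For exactly two shared vertices $u,v$ on opposite sides, it is $A_{uv}P_3(u,v)$. Its second moment is at most $\Tr(A^6)/n^6 \le \theta$.
\item For four shared vertices, the second moment is at most $1$.
\end{itemize}
Hence $\Var\hat\theta = O(\theta^{3/2}/s + \theta/s^2 + 1/s^4)$. Since $s^2\theta_0 \to \infty$, this is $o(\max\{\theta,\theta_0\}^2)$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Lower Bound}

Here the caps hold automatically.

\vertexlower*

\begin{proof}
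Use the distribution and the hybrid argument from the proof of Theorem~\ref{thm:ql}. The algorithm touches at most $\Delta$ vertices, so every vertex is capped. Also $B = q^{4-\epsilon}/t \le \Delta^2$. By Proposition~\ref{prop:core}(i), the advantage is at most
\[ t\big(\Ot(Bp^4) + n^{-4}\big) = \Ot(q^{-\epsilon}) = o(1). \]
For the last claim, $q^{2-\epsilon}/\sqrt t$ vertices span at most $q^{4-2\epsilon}/t$ pairs.
\end{proof}

\appendix

\section{The layered planting lies in $\R_{q,t}$}\label{app:color}

\begin{proposition}
With the parameters of Section~3.2.1, a sample from $\PP$ lies in $\R_{q,t}$ w.h.p.
\end{proposition}

\begin{proof}
Call a vertex \emph{covered} if it lies in the support of some layer. Color it by the index of the last such layer, together with its label in that layer. Two vertices of the same color were made non-adjacent by that layer, and no later layer changes this. So the covered vertices are properly colored with at most $18T$ colors.

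By a Chernoff bound, w.h.p.\ every layer has $|C| \ge pm/2$. Condition on these sets, and put $x = t/q$. Since $T \ge t/36$, the vertices are uncovered independently, each with probability at most $e^{-pT/2} \le e^{-x\log^2 n/72}$.

If $x \ge 1/40$, all vertices are covered w.h.p. If $x < 1/40$, each vertex is covered with probability at least $20x$ for large $n$. Since $xn \ge \sqrt n$, at least $18xn$ vertices are then covered w.h.p.

For $t \ge 18$ we have $18T \le t$, which proves the claim. For $t < 18$ we are in the second case with $T=1$, and one of the $18$ color classes already has at least $xn$ vertices.
\end{proof}

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Let $\eta = m^{-c}$, and suppose the conclusion fails for infinitely many $m$. Write $\hat g(\alpha) = \E_{\nu_0}[gX^\alpha]$ and
\[ \psi = g - \sum_{|V(\alpha)| \le d} \hat g(\alpha) X^\alpha. \]
Then $|\E_{\nu_p}\psi| = |\E_{\nu_p} g - \E_{\nu_0}[gL_d]| > \eta$. Also $\E_{\nu_0}\psi^2 \le 1$, and $|\psi| \le m^{d+1}$ for large $m$.

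Set $N = \lceil m^{1+\delta} \rceil$ and $\rho = m/N \le m^{-\delta}$. For an $r$-fold instance $X$ on $[N]$ and an injection $\pi : [m] \to [N]$, let $\psi_\pi(X)$ be the value of $\psi$ on the induced instance. Define $F = \E_\pi \psi_\pi$, with $\pi$ uniform. A polynomial-size circuit, with the coefficients $\hat g(\alpha)$ wired in to sufficient precision, can estimate $F(X)$ to within $\eta/40$ with failure probability at most $N^{-2}$.

\paragraph{Fourier decay.}
Fix any $C \subseteq [N]$, set the slots inside $C$ to $1$, and regard $F$ and $\psi_\pi$ as functions of the other slots, which are uniform. The coefficient $\hat\psi_\pi(\alpha)$ vanishes unless $V(\alpha)$ lies in the image of $\pi$. This has probability at most $\rho^{|V(\alpha)|}$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:decay}
\hat F(\alpha)^2 \le \rho^{|V(\alpha)|}\, \E_\pi\, \hat\psi_\pi(\alpha)^2.
\end{equation}

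\paragraph{The null case.}
Take $C = \emptyset$. Only sets with $|V(\alpha)| > d$ appear in $\psi_\pi$, so~\eqref{eq:decay} gives $\E_{\nu_0}F^2 \le \rho^d$. By the choice of $d$,
\[ \Pr\nolimits_{\nu_0}(|F| \ge \eta/10) \le 100\,m^{2c-\delta d} = o(1/N). \]

\paragraph{The planted case.}
If $X \sim \nu_p$ on $[N]$, each induced instance has law $\nu_p$ on $[m]$. Hence $|\E F| > \eta$. Since $Np \le 2\sqrt m$, the hidden set has more than $12\sqrt m$ elements with probability at most $2^{-12\sqrt m}$. So for some $k \le 12\sqrt m$, the mean of $F$ given $|C| = k$ is at least $\eta/2$ in absolute value. As $F$ is invariant under permutations of $[N]$, we may fix any $C$ of size $k$.

Choose a constant $D$ with $\delta D > 2c+2d+2$. Let $F'$ be the part of the Fourier expansion of $F$, given $C$, with $|V(\alpha)| \le D$. By~\eqref{eq:decay},
\[ \E(F-F')^2 \le \rho^D m^{2d+2} = o(\eta^2). \]
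The polynomial $F'$ has degree at most $rD^2$, and $\E F'^2 \ge (\E F)^2 \ge \eta^2/4$. Bonami's inequality states that $\E f^4 \le 9^{\deg f}(\E f^2)^2$ for a polynomial $f$ in uniform signs~\cite[Chapter~9]{OD14}. Together with the Paley--Zygmund inequality, it gives
\[ \Pr(|F'| \ge \eta/4) \ge \tfrac{9}{16}\, 9^{-rD^2}. \]
Therefore $\Pr(|F| \ge \eta/5) = \Omega(1)$.

\paragraph{The distinguisher.}
Take a graph on $N+1$ vertices with ambient density $2^{-r}$, possibly containing a planted clique of size $k+1 \le N^{1/2-\Omega(1)}$. Replace each edge by $r$ signs equal to $1$, and each non-edge by a uniform choice among the other $2^r-1$ sign patterns. For each vertex $x$, form an $r$-fold instance on the other $N$ vertices, filling the singleton slots at $y$ with the signs of the pair $\{x,y\}$. Accept if the estimate of $F$ has absolute value at least $\eta/8$ for some $x$.

Without a clique, each of these instances has law $\nu_0$, so we accept with probability $o(1)$. With a clique, any clique vertex $x$ yields a planted instance with $|C| = k$, so we accept with probability $\Omega(1)$. This happens for infinitely many $N$, contradicting Conjecture~\ref{conj:pc}. \qed

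\end{document}
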